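\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{{\bf 1}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\sa{\mathsf{a}}
\def\vu{v^{\uparrow}}
\def\vd{v^{\downarrow}}
\def\vl{v^{\leftarrow}}
\def\vr{v^{\rightarrow}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Noncolliding Polymers and the Free Fermions\\
behind the O'Connell Process\\ and the KPZ Equation}
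\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the O'Connell process under its special entrance law, and for the
narrow-wedge KPZ equation, the expectation of a softened indicator
$\Theta$ is known to be a Fredholm determinant.
We show that the Fredholm minors of the same kernel are the
expectations of $\Theta$ multiplied by partition functions of
noncolliding polymers in the same random medium.
The end points of these polymers lie on one side of those of the
polymer which defines $\Theta$.
For the O'Connell process at time $t$ we also require distinct drifts
in $(-1/2,1/2)$ and terminal points in a window of length $t$.
Thus Wick's formula holds under the weight $\Theta$.
For the KPZ equation, the entire finite-temperature Airy point process
on a half-line is realized by closed polymer loops.
The proof rests on an integration by parts and the Perron--Frobenius
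theorem, and does not use the known determinantal formulas.
As an application we compute, for every $k$ and $t$, the mean
probability that $k$ continuum directed polymers of length $t$ with
merging end points do not collide.
It decays as $t^{-(k^2-1)/3}$ with an explicit constant.

\vskip 0.4cm
\noindent{\bf Keywords}
O'Connell process $\cdot$ KPZ equation $\cdot$
Noncolliding polymers $\cdot$ Fredholm minors $\cdot$
Slater determinants $\cdot$ Finite-temperature Airy process
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\subsection{Background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $K$ be a kernel on $\R_+=[0,\infty)$ with resolvent kernel
$R=K(1-K)^{-1}$. Its {\it Fredholm minors} are
\begin{equation}
\Det(1-K)\det_{1\le\alpha,\beta\le k}[R(x_\alpha,y_\beta)],
\qquad k=0,1,2,\dots .
\label{eq:minor}
\end{equation}
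Suppose that $K$ is the correlation kernel of a determinantal point
process. Then the minor with $k=0$ is the probability that $\R_+$ is
empty, and the minor with $\x=\y$ is the J\'anossy density of finding
exactly $k$ points in $\R_+$, located at $x_1,\dots,x_k$.
For free fermions, (\ref{eq:minor}) is the full density matrix of the
particles in $\R_+$.

The minor with $k=0$ also occurs in models which have no visible free
fermions. Let $W_1,\dots,W_N$ be independent two-sided Brownian
motions with drifts $\nu_1,\dots,\nu_N$.
The partition functions of the O'Connell--Yor polymer \cite{OY01} are
\[
Z_{j,l}(s,s')=\int_{s=s_{j-1}<s_j<\dots<s_l=s'}
\exp\Big(\sum_{q=j}^{l}\{W_q(s_q)-W_q(s_{q-1})\}\Big)
ds_j\cdots ds_{l-1}
\]
for $j\le l$, and $Z_{j,l}=0$ for $j>l$.
O'Connell \cite{OCo12} proved that the variables $X_k(t)$ defined by
\begin{equation}
e^{X_1(t)+\dots+X_k(t)}
=\det_{1\le j\le k,\ N-k<l\le N}[Z_{j,l}(0,t)],
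\qquad 1\le k\le N,
\label{eq:OC}
\end{equation}
form a diffusion associated with the quantum Toda lattice, started
according to a special entrance law.
This is the O'Connell process, a geometric lifting of the noncolliding
Brownian motion.
Borodin and Corwin \cite{BC14} found that $\E[\exp(-ue^{X_1(t)})]$ is a
Fredholm determinant.
Katori \cite{Kat12} brought their kernel to the rank $N$ form
\begin{equation}
K_N(x,y)=\sum_{l=1}^N e^{\nu_l x}\psi_l(y),\qquad
\psi_l(y)=\int_{\frac12+i\R}\frac{dw}{2\pi i}\,
u^{w-\nu_l}e^{t(w^2-\nu_l^2)/2-wy}\,\Phi_l(w),
\label{eq:KN}
\end{equation}
where
\[
\Phi_l(w)=\Gamma(1+\nu_l-w)
\prod_{j\ne l}\frac{\Gamma(\nu_l-\nu_j)}{\Gamma(w-\nu_j)},
\]
and represented the determinant by $N$ independent complex Brownian
motions.
(We have set his length parameter to $a=1$, reflected and shifted the
space variable, and removed a gauge factor.)
He asked why a determinant should appear in a process which is not
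determinantal.

The same question arises for the KPZ equation.
Fix $t>0$, and let $\cZ^{\rm KPZ}(x,y)$ be the value at time $t$ and
position $y$ of the It\^o solution of
$\partial_t\cZ=\frac12\partial_y^2\cZ+\cZ\xi$ with initial data
$\delta_x$. The space-time white noise $\xi$ is the same for all $x$.
Let
\[
\cA_\sigma(s,s')=\int_\R\frac{\Ai(s+r)\Ai(s'+r)}{1+e^{-\sigma r}}\,dr,
\qquad 0<\sigma\le\infty ,
\]
so that $\cA_\infty$ is the Airy kernel.
Then $\E[\exp(-u\cZ^{\rm KPZ}(0,0))]=\Det(1-K^{\rm KPZ})$
\cite{ACQ11,CLR10,Dot10,SS10}, where
\begin{equation}
K^{\rm KPZ}(x,y)=\frac1\sigma
\cA_\sigma\Big(s+\frac x\sigma,s+\frac y\sigma\Big),
\qquad \sigma=(t/2)^{1/3},\quad u=e^{t/24-\sigma s}.
\label{eq:KKPZ}
\end{equation}
The determinantal process with kernel $\cA_\sigma$ is the
finite-temperature Airy process \cite{Joh07}.
Dean, Le Doussal, Majumdar and Schehr \cite{DLMS15} pointed out that it
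describes the edge of a trapped Fermi gas, and drew attention to the
coincidence with the KPZ equation.

Several explanations have been given since.
For the O'Connell--Yor polymer there are signed determinantal measures
\cite{IS16,CC24}.
For the KPZ equation and its discretizations there are identities of
moments \cite{BG16,Bor18}, and there is the bijection of Imamura,
Mucciconi and Sasamoto between $q$-Whittaker and periodic Schur
measures \cite{IMS23,IMS22}.
The polymer quantity which these works match with fermions is the law
of one partition function, that is, the case $k=0$ of
(\ref{eq:minor}).
Here we identify the minors with $k\ge1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Given a random function $\cZ(x,y)$ and $u>0$, put
\[
L(x,y)=u\,e^{-(x+y)/2}\cZ(x,y),\qquad \Theta=e^{-u\cZ(0,0)} .
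\]
In both models $\det[\cZ(x_\alpha,y_\beta)]$, for increasing $\x$ and
$\y$, is the partition function of $k$ noncolliding polymers, and is
therefore nonnegative. We shall prove the identity
\begin{equation}
\E\Big[\Theta\det_{1\le\alpha,\beta\le k}[L(x_\alpha,y_\beta)]\Big]
=\Det(1-K)\det_{1\le\alpha,\beta\le k}[R(x_\alpha,y_\beta)] .
\label{eq:main}
\end{equation}

\begin{thm}
\label{thm:OY}
Let $t,u>0$, and let $\nu_1,\dots,\nu_N\in(-1/2,1/2)$ be distinct.
Take $\cZ(x,y)=Z_{1,N}(-x,t-y)$ and $K=K_N$.
Then (\ref{eq:main}) holds for all $k\ge0$, $x_\alpha\ge0$ and
$0\le y_\beta\le t$.
Moreover, for $1\le k\le N$ the O'Connell process satisfies
\begin{equation}
u^k\,\E\Big[e^{X_1(t)+\dots+X_k(t)}\exp(-ue^{X_1(t)})\Big]
=\Det(1-K_N)\det_{0\le j,l<k}
\big[\partial_x^j\partial_y^lR(0,0)\big].
\label{eq:lower}
\end{equation}
\end{thm}

Here $K_N$ is regarded as a finite-rank operator on $L^2(\R_+)$ after
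conjugation by $e^{cx}$ with $\max_j\nu_j<c<1/2$.
The condition on the drifts is that of \cite{Kat12}.

\begin{thm}
\label{thm:KPZ}
Let $t,u>0$, $\cZ=\cZ^{\rm KPZ}$ and $K=K^{\rm KPZ}$.
Then (\ref{eq:main}) holds for all $k\ge0$ and all
$x_\alpha,y_\beta\ge0$.
\end{thm}

We comment on the meaning of (\ref{eq:main}).
\begin{description}
\item{(i)}
Write $\langle\,\cdot\,\rangle=\E[\Theta\,\cdot\,]/\E[\Theta]$.
The case $k=1$ says that the resolvent kernel is a mean partition
function, $R=\langle L\rangle$.
The general case is {\it Wick's formula}
\[
\big\langle\det[\cZ(x_\alpha,y_\beta)]\big\rangle
=\det\big[\langle\cZ(x_\alpha,y_\beta)\rangle\big].
\]
For $u=0$ this is clear, because disjoint paths see independent noise.
The weight $\Theta$ destroys that independence, and yet the formula
persists.
\item{(ii)}
Since $u$ is arbitrary, (\ref{eq:main}) determines the conditional
expectation of each of these $k$-polymer partition functions given
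$\cZ(0,0)$.
\item{(iii)}
The known case $k=0$ is not an input. It is obtained again in the
course of the proofs.
\end{description}

Putting $\x=\y$ in Theorem \ref{thm:KPZ} gives the J\'anossy densities
of $K^{\rm KPZ}$. These have total mass one and determine the process,
so we obtain the following.

\begin{cor}
\label{cor:loops}
In the setting of Theorem \ref{thm:KPZ}, the formula
\[
\Theta\det_{1\le\alpha,\beta\le k}[L(x_\alpha,x_\beta)]\;
\P(d\xi)\,dx_1\cdots dx_k,\qquad
k\ge0,\quad 0<x_1<\dots<x_k,
\]
defines a probability measure on pairs of a noise and a finite
configuration.
Under this measure, $\{s+x_\alpha/\sigma\}$ is the determinantal
process with kernel $\cA_\sigma$ restricted to $(s,\infty)$.
\end{cor}

The fermions of \cite{DLMS15} above the level $s$ are thus realized by
noncolliding polymers which return to their starting points.
The Laplace transform of the KPZ partition function is the probability
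that there is no such loop.

Our last result concerns vicious walkers in a random medium.
Sample $k$ continuum polymers of length $t$ independently in the same
noise, the $\alpha$-th going from $x_\alpha$ to $y_\alpha$, with $\x$
and $\y$ increasing.
The Karlin--McGregor probability that they do not collide is
\[
\cN(\x,\y)=\frac{\det[\cZ^{\rm KPZ}(x_\alpha,y_\beta)]}
{\prod_\alpha\cZ^{\rm KPZ}(x_\alpha,y_\alpha)} .
\]
Let $\Delta(\x)=\prod_{\alpha<\beta}(x_\beta-x_\alpha)$.
Let $F_\sigma(s)$ and $R_{\sigma,s}$ be the Fredholm determinant and
the resolvent kernel of $\cA_\sigma$ on $L^2(s,\infty)$, and put
\[
J_{k,\sigma}(s)=F_\sigma(s)\det_{0\le j,l<k}
\Big[\frac{1}{j!\,l!}\,\partial_x^j\partial_y^l
R_{\sigma,s}(x,y)\Big|_{x=y=s}\Big].
\]

\begin{thm}
\label{thm:vicious}
For every $k\ge1$ and $t>0$, with $\sigma=(t/2)^{1/3}$,
\begin{equation}
\cS_k(t):=\lim_{\x,\y\to0}\frac{\E[\cN(\x,\y)]}{\Delta(\x)\Delta(\y)}
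=\frac{\sigma^{1-k^2}}{(k-1)!}\int_\R J_{k,\sigma}(s)\,ds .
\label{eq:Sk}
\end{equation}
For fixed $k$, as $t\to\infty$,
\[
\cS_k(t)\sim C_k\,(t/2)^{-(k^2-1)/3},\qquad
C_k=\frac1{(k-1)!}\int_\R J_{k,\infty}(s)\,ds\in(0,\infty).
\]
\end{thm}

Without noise the corresponding limit is a constant times
$t^{-k(k-1)/2}$.
Disorder therefore raises the mean noncolliding probability by a
factor of order $t^{(k-1)(k-2)/6}$.
The problem was studied for $k=2$ by De Luca and Le Doussal
\cite{DL15}, who found that the mean is unchanged by disorder.
Our exponent agrees with Hammond's exponent $(k^2-1)/2$ for $k$ disjoint
geodesics at zero temperature \cite{Ham20}, evaluated at the scaled
distance $t^{-2/3}$.

The proofs start from the log-gamma polymer, treated in
Section \ref{sec:LG}.
There the expectations of all minors, weighted by $\Theta$, are shown
to solve the equation of noninteracting fermions in the variable
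$\log u$, and positivity forces the solution to be a single Slater
determinant.
Two scaling limits then give Theorems \ref{thm:OY} and \ref{thm:KPZ}
in Sections \ref{sec:OY} and \ref{sec:KPZ}.
Section \ref{sec:vicious} contains the proof of
Theorem \ref{thm:vicious}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Log-Gamma Polymer and Slater Determinants}
\label{sec:LG}
\subsection{Three Summation Identities}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $m\ge n\ge1$ and $M=m+n$.
Let $\lambda,\nu_1,\dots,\nu_n$ be real numbers with
$\gamma_q=\lambda+1-\nu_q>0$.
To each site $v=(r,q)$, in row $r\in\{1,\dots,m\}$ and column
$q\in\{1,\dots,n\}$, attach an independent variable $g_v>0$ with density
$g^{\gamma_q-1}e^{-g}/\Gamma(\gamma_q)$.
The neighbors of $v$ are $\vu=(r-1,q)$, $\vd=(r+1,q)$, $\vl=(r,q-1)$
and $\vr=(r,q+1)$.
Paths move down or to the right, and the weight of a path is the
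product of $1/g_v$ over its sites.
This is the log-gamma polymer \cite{Sep12,COSZ14}.

Let $F_j(v)$ be the total weight of paths from $(1,j)$ to $v$, and let
$G_p(v)$ be that of paths from $v$ to $(p,n)$. Put
\[
Z_{pj}=F_j(p,n)=G_p(1,j),\qquad Z=Z_{m1},\qquad
\langle\,\cdot\,\rangle_u=\E[e^{-uZ}\,\cdot\,]/\E[e^{-uZ}].
\]
With the boundary values $F_j(0,q)=\delta_{jq}$, $F_j(r,0)=0$,
$G_p(r,n+1)=\delta_{pr}$ and $G_p(m+1,q)=0$, we have
\begin{equation}
\begin{gathered}
g_vF_j(v)=F_j(\vu)+F_j(\vl),\qquad g_vG_p(v)=G_p(\vd)+G_p(\vr),\\
\partial Z_{pj}/\partial g_v=-G_p(v)F_j(v).
\end{gathered}
\label{eq:rec}
\end{equation}
Define
\begin{equation}
c_v^{pj}=G_p(\vr)F_j(\vu)-G_p(\vd)F_j(\vl)
=g_v\{G_p(v)F_j(\vu)-G_p(\vd)F_j(v)\}.
\label{eq:c}
\end{equation}
The two expressions agree by (\ref{eq:rec}).
The first one shows that $c_v^{pj}$ does not depend on $g_v$.

\begin{lem}
\label{lem:sums}
With the conventions $Z_{0j}=\delta_{jn}$ and $Z_{p,n+1}=0$,
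\[
\sum_{v\in\,{\rm column}\ q}\frac{c_v^{pj}}{g_v}=\delta_{jq}Z_{pj},\qquad
\sum_vc_v^{pj}=Z_{p,j+1}+Z_{p-1,j},\qquad
\sum_vc_v^{pj}\frac{\partial Z}{\partial g_v}=-Z_{p1}Z_{mj}.
\]
\end{lem}

\begin{proof}
The first sum telescopes by the second expression in (\ref{eq:c}).

For the second sum use the first expression.
The negative term at $(r,q)$ vanishes if $r=m$ or $q=1$.
Otherwise it cancels the positive term at $(r+1,q-1)$.
The positive terms in the first row and the last column remain, and
they add up to $G_p(1,j+1)+\1_{(p\ge2)}F_j(p-1,n)$, as claimed.

For the third sum, let
$\dot F(v)=\sum_{v'}c_{v'}^{pj}\,\partial F_1(v)/\partial g_{v'}$.
By (\ref{eq:rec}) it is the unique solution of
\begin{equation}
g_v\dot F(v)-\dot F(\vu)-\dot F(\vl)=-c_v^{pj}F_1(v)
\label{eq:lin}
\end{equation}
which vanishes in row $0$ and column $0$.
Put $\Omega(r,q)=\sum_{r'=1}^{r}F_1(r',q)G_p(r',q+1)$.
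For $q\ge1$ this is the weight of those paths from $(1,1)$ to $(p,n)$
whose last site in column $q$ lies in a row $\le r$.
We have
\[
\Omega(v)-\Omega(\vu)=F_1(v)G_p(\vr),\qquad
\Omega(\vl)-\Omega(v)=F_1(v)G_p(\vd)\quad(q\ge2).
\]
The second equality holds because both sides are the weight of the
paths which step from $v$ to $\vd$.
Since $F_j(\vl)=0$ for $q=1$, it follows for every $v$ that
\begin{align*}
&g_v(F_j\Omega)(v)-(F_j\Omega)(\vu)-(F_j\Omega)(\vl)\\
&\qquad=F_j(\vu)\{\Omega(v)-\Omega(\vu)\}
+F_j(\vl)\{\Omega(v)-\Omega(\vl)\}=c_v^{pj}F_1(v).
\end{align*}
Also $F_j\Omega$ vanishes in row $0$ and column $0$.
Comparison with (\ref{eq:lin}) gives $\dot F=-F_j\Omega$.
Finally $\Omega(m,n)=Z_{p1}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Free-Fermion Equation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $e_1,\dots,e_M$ be the standard basis of $\C^M$, and put
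\[
z_j=e_j+\sum_{p=1}^mZ_{pj}e_{n+p},\qquad
\omega=z_1\wedge\dots\wedge z_n .
\]
Up to sign, the coordinates of $\omega$ are the minors of all sizes of
the matrix $(Z_{pj})$.
The coordinate of $e_1\wedge\dots\wedge e_n$ is $1$.

Write $D=u\,d/du$. Our one-particle equation $Df=A(u)f$ on $\C^M$ is
\begin{equation}
\begin{gathered}
(D-\nu_1)f_1=-uf_M,\qquad (D-\nu_j)f_j=f_{j-1}\quad(2\le j\le n),\\
(\lambda-D)f_{n+p}=f_{n+p-1}\quad(1\le p\le m).
\end{gathered}
\label{eq:one}
\end{equation}
For a matrix $A$, let $A^{(n)}$ be the operator on $\bigwedge^n\C^M$
which applies $A$ to each factor in turn and sums the results.

\begin{prop}
\label{prop:ode}
The vector $Y(u)=u^{\nu_1+\dots+\nu_n}\E[\omega e^{-uZ}]$ satisfies
$DY=A(u)^{(n)}Y$ for $u>0$.
\end{prop}

\begin{proof}
Every site lies on a path from $(1,1)$ to $(m,n)$, so each $1/g_v$ is
at most $Z$ times a monomial in the $g$'s.
Hence any Laurent polynomial in the $g$'s times $e^{-uZ}$ is
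integrable, and it vanishes to infinite order as one $g_v\to0$.
This justifies the operations below.

Put $c_v=\sum_{p,j}c_v^{pj}\,\partial\omega/\partial Z_{pj}$.
We claim that $\partial c_v/\partial g_v=0$.
By (\ref{eq:rec}), this derivative is the second derivative of $\omega$
in the two matrix directions $(c_v^{pj})$ and $-G(v)\otimes F(v)$.
By (\ref{eq:c}), the first direction is a combination of
$G(v)\otimes F(\vu)$ and $G(\vd)\otimes F(v)$.
Each of these spans, together with $G(v)\otimes F(v)$, a space of
matrices of rank at most one.
Minors are affine functions along such a space, and the claim follows.

Integration by parts in $g_v$, for $v$ in column $q$, now gives
\[
\E\Big[c_v\Big(\frac{\lambda-\nu_q}{g_v}-1
-u\frac{\partial Z}{\partial g_v}\Big)e^{-uZ}\Big]=0 .
\]
Summing over $v$ and using Lemma \ref{lem:sums}, we obtain
\begin{equation}
\sum_{p,j}\E\Big[d_{pj}\frac{\partial\omega}{\partial Z_{pj}}e^{-uZ}\Big]=0,
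\label{eq:stein}
\end{equation}
where
$d_{pj}=(\lambda-\nu_j)Z_{pj}-Z_{p,j+1}-Z_{p-1,j}+uZ_{p1}Z_{mj}$.
On the other hand, (\ref{eq:one}) gives, with $z_{n+1}=0$,
\[
A(u)z_j=\nu_jz_j+z_{j+1}-uZ_{mj}z_1+\sum_pd_{pj}e_{n+p}.
\]
Therefore
\[
A(u)^{(n)}\omega=(\nu_1+\dots+\nu_n-uZ)\,\omega
+\sum_{p,j}d_{pj}\frac{\partial\omega}{\partial Z_{pj}} .
\]
Multiply by $e^{-uZ}$, take expectations, and use (\ref{eq:stein}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Positivity Selects a Slater Determinant}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A solution of (\ref{eq:one}) is determined by its last component, which
may be any solution of $\prod_j(D-\nu_j)(\lambda-D)^mf_M=-uf_M$.
For $|\arg u|<\pi M/2$ put
\begin{align}
\chi(u)&=\int\frac{dw}{2\pi i}\,
\Gamma(\lambda-w)^m\prod_{j=1}^n\Gamma(\nu_j-w)\,u^w
\label{eq:chi}\\
&=u^{\sum_k\mu_k/M}\int_{r_1\cdots r_M=1}
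\prod_{k=1}^M r_k^{\mu_k}e^{-u^{1/M}r_k}
\prod_{k=1}^{M-1}\frac{dr_k}{r_k}.
\nonumber
\end{align}
Here the contour is a vertical line to the left of all poles,
$(\mu_k)=(\nu_1,\dots,\nu_n,\lambda,\dots,\lambda)$, and $r_k>0$.
The second line is the convolution theorem for Mellin transforms.
Shifting $w$ by one shows that
$\prod_j(\nu_j-D)(\lambda-D)^m\chi=u\chi$.

Hence, for each of the $n$ integers $\kappa=-(n-1),-(n-3),\dots,n-1$,
there is a solution $f^\kappa$ of (\ref{eq:one}) with
$f^\kappa_M(u)=\chi(e^{i\pi\kappa}u)$.
These solutions have linearly independent Mellin transforms.
Let $\cW$ be their $n$-dimensional span.
Since $|\kappa|<M/2$ and $\sum_kr_k\ge M$, the second line of
(\ref{eq:chi}) gives
\begin{equation}
|f^\kappa(u)|\le Cu^C\exp\big(-Mu^{1/M}\cos(\pi\kappa/M)\big),
\qquad u\ge1 .
\label{eq:decay}
\end{equation}

\begin{prop}
\label{prop:slater}
The vector $Y$ is a constant multiple of $\bigwedge_\kappa f^\kappa$.
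Consequently the following hold for every $u>0$.
\begin{description}
\item{\rm(a)} For each minor of $(Z_{pj})$,
$\langle\det[Z_{p_\beta j_\alpha}]\rangle_u
=\det[\langle Z_{p_\beta j_\alpha}\rangle_u]$.
\item{\rm(b)} The map $f\mapsto(f_1(u),\dots,f_n(u))$ is a bijection
from $\cW$ to $\C^n$, and every $f\in\cW$ satisfies
$f_{n+p}(u)=\sum_j\langle Z_{pj}\rangle_uf_j(u)$.
\end{description}
\end{prop}

\begin{proof}
Use the basis $e'_k=(-1)^{n-k}u^{-k/M}e_k$ for $k\le n$ and
$e'_k=u^{-k/M}e_k$ for $k>n$.
In this basis each coordinate of $(-1)^{n(n-1)/2}\omega$ is a power of
$u$ times a minor $\det[Z_{p_\beta j_\alpha}]$ with $j_1<j_2<\cdots$ and
$p_1>p_2>\cdots$.
By the Lindstr\"om--Gessel--Viennot lemma such a minor is a sum of
weights of disjoint paths.
So all coordinates of $Y$ have one sign.

In these coordinates the equation of Proposition \ref{prop:ode} reads
\begin{equation}
DY=(\Lambda-u^{1/M}S^{(n)})Y .
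\label{eq:shear}
\end{equation}
Here $\Lambda$ is constant and diagonal, $Se'_k=e'_{k+1}$ for $k<M$, and
$Se'_M=(-1)^{n-1}e'_1$.
The matrix $S$ is orthogonal, and its eigenvalues are the $M$-th roots
of $(-1)^{n-1}$.
Thus $S^{(n)}$ is normal, it has the simple eigenvalue
$\rho=\sum_\kappa\cos(\pi\kappa/M)$, and all its other eigenvalues have
real part at most some $\rho'<\rho$.

The matrix $S^{(n)}$ moves one of $n$ particles on a ring of $M$ sites
to the next site when that site is empty, always with coefficient $+1$.
It is therefore nonnegative and irreducible, and by the
Perron--Frobenius theorem it has a strictly positive left eigenvector
for $\rho$.
Pair (\ref{eq:shear}) with this eigenvector.
As the coordinates of $Y$ have one sign, Gronwall's inequality gives
\[
|Y(u)|\le Cu^C\exp(-M\rho u^{1/M}),\qquad u\ge1 .
\]
By (\ref{eq:decay}), the nonzero solution
$\widetilde Y=\bigwedge_\kappa f^\kappa$ obeys the same bound.

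Suppose that $Y$ and $\widetilde Y$ were linearly independent, and let
$a(u)>0$ be the norm of their exterior product in
$\bigwedge^2(\bigwedge^n\C^M)$.
Normality of $S^{(n)}$ gives $D\log a\ge-C-(\rho+\rho')u^{1/M}$.
Hence $a(u)\ge cu^{-C}\exp(-M(\rho+\rho')u^{1/M})$, which contradicts
the two upper bounds.
Thus $Y$ is a multiple of $\widetilde Y$.

It follows that $\langle\omega\rangle_u$ is a product of $n$ vectors
spanning $\{f(u):f\in\cW\}$.
Its coordinate on $e_1\wedge\dots\wedge e_n$ is $1$, so it has the form
$\bigwedge_j(e_j+\sum_pT_{pj}e_{n+p})$.
The minors of size one give $T_{pj}=\langle Z_{pj}\rangle_u$.
This proves (a) and (b).
\end{proof}

\noindent{\bf Remark 1} \,
The ingredients of this section have counterparts in mirror symmetry.
Equation (\ref{eq:shear}) is an equivariant quantum differential
equation of the Grassmannian, and Proposition \ref{prop:ode} is a
polymer version of the theorem of Marsh and Rietsch \cite{MR20} on
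integrals of Pl\"ucker coordinates.
The exterior-power structure of that equation is known from
\cite{BCK05}.
Its fastest decaying solution and the role of the Perron--Frobenius
eigenvalue are studied in \cite{GGI16}.
The single coordinate $\E[e^{-uZ}]$ was computed by means of Whittaker
functions in \cite{COSZ14}.
The proofs above do not rely on these works.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:OY}}
\label{sec:OY}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Take $n=N$, $\lambda=\ell-1/2$ and $m=\lfloor\ell t\rfloor$, with $\ell$
large. Put
\[
P_j(w)=\prod_{l=j+1}^N(w-\nu_l)\quad(0\le j\le N),\qquad
P_{N+p}(w)=(\lambda-w)^{-p},
\]
\[
\cG_\ell(w)=\frac{\{\ell^w\Gamma(\ell+\frac12-w)\}^m}
{\prod_j\Gamma(1+w-\nu_j)},\qquad
\cG_\infty(w)=\frac{e^{tw^2/2}}{\prod_j\Gamma(1+w-\nu_j)},
\]
and, for $\ell\le\infty$ and $1\le l\le N$,
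\[
I^\ell_l[\phi]=-\int_{-\frac12+i\R}\frac{dw}{2\pi i}\,
\frac{\pi u^{w-\nu_l}}{\sin\pi(w-\nu_l)}
\frac{\cG_\ell(w)}{\cG_\ell(\nu_l)}\,\phi(w).
\]
The function $\prod_{j\ne l}\sin\pi(w-\nu_j)$ is a linear combination of
the $e^{i\pi\kappa w}$.
By (\ref{eq:chi}) and the reflection formula, the vector
$(u^{\nu_l}I^\ell_l[P_k])_{1\le k\le M}$ is therefore the value at
$\ell^mu$ of a fixed element of $\cW$.
Moving the contour to $\Re w=1/2$ crosses only the pole at $\nu_l$, so
$I^\ell_l[P_j]\to P_j(\nu_l)$ as $u\to0$.
The matrix $(P_j(\nu_l))_{1\le j,l\le N}$ is invertible.
Hence these $N$ elements form a basis of $\cW$, and
Proposition \ref{prop:slater} gives
\begin{equation}
\E[e^{-u\ell^mZ}]=\frac{\det[I^\ell_l[P_j]]}{\det[P_j(\nu_l)]},\qquad
I^\ell_l[\ell^pP_{N+p}]
=\sum_{j=1}^N\langle\ell^pZ_{pj}\rangle_{\ell^mu}\,I^\ell_l[P_j].
\label{eq:pre}
\end{equation}

Now let $\ell\to\infty$ with $p=\lfloor\ell s\rfloor$, $0<s\le t$.
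In column $q$ the variables $\log(\ell/g_v)$ have mean
$\nu_q/\ell+O(\ell^{-2})$, variance $1/\ell+O(\ell^{-2})$ and fourth
moment $O(\ell^{-2})$.
Their partial sums converge in law to $W_q$, and $\ell^pZ_{pj}$ is the
corresponding Riemann sum for $Z_{j,N}(0,s)$.
So these variables converge jointly in law.
By Minkowski's inequality their moments of any fixed order stay
bounded, and all the expectations in question converge.

On the line $w=-1/2+i\eta$, Stirling's formula gives
\[
\cG_\ell(w)/\cG_\ell(\nu_l)\to\cG_\infty(w)/\cG_\infty(\nu_l),\qquad
\ell^pP_{N+p}(w)\to e^{s(w+1/2)}.
\]
On this line $|\ell^pP_{N+p}(w)|\le1$, and
\[
\Big|\frac{\Gamma(\ell+1-i\eta)}{\Gamma(\ell+1)}\Big|^m
=\prod_{r\ge1}\Big(1+\frac{\eta^2}{(\ell+r)^2}\Big)^{-m/2}
\le e^{-c\min(\eta^2,\ell|\eta|)} .
\]
The remaining factors are $O(e^{C|\eta|})$ uniformly in $\ell$, so
dominated convergence applies.
Write $I_l=I_l^\infty$ and $T_j(s)=\langle Z_{j,N}(0,s)\rangle$.
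From (\ref{eq:pre}) and Proposition \ref{prop:slater}(a) we obtain
\begin{gather}
\E[\Theta]=\frac{\det[I_l[P_j]]}{\det[P_j(\nu_l)]},\qquad
I_l[e^{s(w+1/2)}]=\sum_jT_j(s)I_l[P_j],
\label{eq:lim1}\\
\big\langle\det[Z_{j_\alpha,N}(0,s_\beta)]\big\rangle
=\det[T_{j_\alpha}(s_\beta)].
\label{eq:lim2}
\end{gather}
By continuity these hold for all $s,s_\beta\in[0,t]$.

Next we express (\ref{eq:lim1}) through $K_N$.
By the reflection formula, (\ref{eq:KN}) can be written as
\[
P_0'(\nu_l)\psi_l(y)=\int_{\frac12+i\R}\frac{dw}{2\pi i}\,
\frac{\pi u^{w-\nu_l}}{\sin\pi(w-\nu_l)}
\frac{P_0(w)\cG_\infty(w)}{\cG_\infty(\nu_l)}\,e^{-wy}.
\]
Put
\[
q_{lj}=\frac{P_j(\nu_l)}{P_0'(\nu_l)},\qquad
\epsilon_j(x)=\sum_lq_{lj}e^{\nu_lx},\qquad
B_{ll'}=\int_0^\infty\psi_l(y)e^{\nu_{l'}y}dy .
\]
The Laplace transform of $\epsilon_j$ is
$P_j(w)/P_0(w)=\prod_{l\le j}(w-\nu_l)^{-1}$.
Moving the contour of $I_l$ to $\Re w=1/2$ thus gives
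\[
\frac{I_l[P_j]}{P_0'(\nu_l)}
=q_{lj}-\int_0^\infty\psi_l(y)\epsilon_j(y)\,dy=((1-B)q)_{lj}.
\]
Since $e^{t(w-1/2)}\cG_\infty(w-1)=P_0(w)\cG_\infty(w)$, the
substitution $w\to w-1$ gives
\[
\frac{I_l[e^{(t-y)(w+1/2)}]}{P_0'(\nu_l)}=u^{-1}e^{y/2}\psi_l(y).
\]
The first equation of (\ref{eq:lim1}) now reads
$\E[\Theta]=\det(1-B)=\Det(1-K_N)$.
In particular $1-B$ is invertible, and
$R(x,y)=\sum_{l,l'}e^{\nu_lx}((1-B)^{-1})_{ll'}\psi_{l'}(y)$.
The second equation of (\ref{eq:lim1}) then yields
\begin{equation}
\sum_j\epsilon_j(x)T_j(t-y)=u^{-1}e^{y/2}R(x,y),
\qquad x\ge0,\quad 0\le y\le t .
\label{eq:TR}
\end{equation}

To prove (\ref{eq:main}), cut the paths at time $0$:
\[
\cZ(x,y)=\sum_jZ_{1,j}(-x,0)\,Z_{j,N}(0,t-y).
\]
The first factors are independent of $\Theta$ and of the second
factors, and their means are $e^{x/2}\epsilon_j(x)$.
The mean of a minor of $(Z_{1,j}(-x_\alpha,0))$ is the minor of the
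means.
Indeed, this is the limit $u\to0$ of (\ref{eq:lim2}), applied to the
time-reversed Brownian motions in the opposite order, with any time
horizon exceeding $\max_\alpha x_\alpha$.
Using the Cauchy--Binet formula twice, and then (\ref{eq:TR}), we get
\[
\big\langle\det[\cZ(x_\alpha,y_\beta)]\big\rangle
=\det\Big[e^{x_\alpha/2}\sum_j\epsilon_j(x_\alpha)T_j(t-y_\beta)\Big]
=\det\big[u^{-1}e^{(x_\alpha+y_\beta)/2}R(x_\alpha,y_\beta)\big].
\]
This is (\ref{eq:main}).

Finally take $x_\alpha=y_\alpha=(\alpha-1)\varepsilon$, and cut the
paths at the times $0$ and $t-y_k$.
As $\varepsilon\to0$, in every $L^p$ with $p<\infty$,
\[
Z_{1,j}(-x_\alpha,0)=\frac{x_\alpha^{j-1}}{(j-1)!}+o(\varepsilon^{j-1}),
\qquad
Z_{l,N}(t-y_k,t-y_\beta)=\frac{(y_k-y_\beta)^{N-l}}{(N-l)!}
+o(\varepsilon^{N-l}).
\]
The leading term of the Cauchy--Binet expansion comes from $j\le k$ and
$l>N-k$. By (\ref{eq:OC}),
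\[
\frac{\det[\cZ(x_\alpha,y_\beta)]}{\Delta(\x)\Delta(\y)}
\to\frac{e^{X_1(t)+\dots+X_k(t)}}{\prod_{j<k}(j!)^2}
\quad\mbox{in }L^1 .
\]
Dividing (\ref{eq:main}) by $\Delta(\x)\Delta(\y)$ and letting
$\varepsilon\to0$ gives (\ref{eq:lower}). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:KPZ}}
\label{sec:KPZ}
\subsection{Passage to the Continuum}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $\cZ=\cZ^{\rm KPZ}$ and
$p_t(x)=e^{-x^2/2t}/\sqrt{2\pi t}$.
In Section \ref{sec:LG} take
\[
m=n,\qquad \lambda=\sqrt{2n/t},\qquad \nu_1=\dots=\nu_n=-\lambda .
\]
For $x,y\ge0$ put $a=\lfloor\lambda x\rfloor$, $b=\lfloor\lambda y\rfloor$
and, for large $n$,
\[
\cZ_n(x,y)=\lambda^{2n-a-b}Z_{n-b,a+1}
=\lambda\sum_{(1,a+1)\to(n-b,n)}\ \prod_v\frac{w_v}{2},
\qquad w_v=\frac{2\lambda}{g_v},
\]
where the sum is over paths.
The $w_v$ are i.i.d.\ with mean $1$, variance $1/(2\lambda-1)$ and
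fourth central moment $O(\lambda^{-2})$.
We use two known results.

\begin{description}
\item{(A)} {\it Intermediate disorder limit} \cite{AKQ14,CSZ17}.
For such weights, the finite-dimensional distributions of $\cZ_n$
converge to those of $\cZ$ as $n\to\infty$.

Here the site $(r,q)$ is given the time $(r+q)/\lambda^2$ and the
position $(q-r)/\lambda$.
The kernels of the expansion of $\cZ_n(x,y)$ in the $w_v-1$ are products
of simple random walk transition probabilities.
They converge in $L^2$ to the chaos kernels of $\cZ(x,y)$, with
uniformly summable tails.
The theorem of \cite{CSZ17} on convergence of polynomial chaos covers
finitely many such expansions at once, and allows the law of the
weights to depend on $n$.

\item{(B)} {\it Multi-layer stochastic heat equation} \cite{OW16,LW20}.
The random field
\[
\cM_k(\x,\y)=\frac{\det[\cZ(x_\alpha,y_\beta)]}{\Delta(\x)\Delta(\y)}
\]
has a positive continuous extension to $\R^k\times\R^k$, whose second
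moment is locally bounded. Moreover
$\E\det[\cZ(x_\alpha,y_\beta)]=\det[p_t(x_\alpha-y_\beta)]$.
\end{description}

For increasing $\x$ and $\y$, the variable
$\det[\cZ_n(x_\alpha,y_\beta)]$ is a sum over disjoint paths.
It is therefore nonnegative, and its mean is
$\det[\E\cZ_n(x_\alpha,y_\beta)]$.
By the local central limit theorem this mean tends to
$\det[p_t(x_\alpha-y_\beta)]$.
Nonnegative variables which converge in law, and whose means converge
to the mean of the limit, are uniformly integrable.
So (A), (B) and Proposition \ref{prop:slater}(a) give
\begin{equation}
\big\langle\det[\cZ(x_\alpha,y_\beta)]\big\rangle
=\det\big[\langle\cZ(x_\alpha,y_\beta)\rangle\big],\qquad
\langle\cZ(x,y)\rangle
=\lim_{n\to\infty}\langle\cZ_n(x,y)\rangle_{\lambda^{2n}u}.
\label{eq:wickKPZ}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The One-Polymer Function}
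%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We work in $L^2(\R,dz)$, with inner product $(\cdot,\cdot)$ and Fourier
transform $\widehat\phi(\theta)=\int e^{-i\theta z}\phi(z)dz$.
Let $H_n$ and $H$ be the Fourier multipliers
$(1+\theta^2/\lambda^2)^{-n/2}$ and $e^{-t\theta^2/4}$.
Let $U$ be multiplication by $\sqrt u\,e^{-z/2}$, and let $\1_\pm$ be
multiplication by the indicator of $\pm z>0$.
Define
\[
V=UH,\qquad V_\pm=\1_\pm UH,\qquad V_n=\1_-UH_n
\]
on their maximal domains.
These operators are closed and densely defined, and $V_+$ is
Hilbert--Schmidt.
Put $\eta_x=p_{t/2}(\cdot-x)$.

\begin{lem}
\label{lem:T}
For $x,y\ge0$, we have
$\langle\cZ(x,y)\rangle=(\eta_y,(1+V_-^*V_-)^{-1}\eta_x)$.
\end{lem}

\begin{proof}
We first prove an exact formula for finite $n$.
For $f\in\cW$ put $h_k(z)=\lambda^kf_k(\lambda^{2n}ue^{-z})$, and write
$\nabla_\pm=1\pm\lambda^{-1}d/dz$.
Then (\ref{eq:one}) becomes
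\[
\nabla_-h_1=-U^2h_{2n},\qquad
\nabla_-h_k=h_{k-1}\ (2\le k\le n),\qquad
\nabla_+h_k=h_{k-1}\ (n<k\le2n).
\]
By (\ref{eq:decay}), all $h_k$ decay faster than any exponential as
$z\to-\infty$.
By Proposition \ref{prop:slater}(b) we may choose $f$ so that
$h_k(0)=\lambda\delta_{k,a+1}$ for $k\le n$, and then
\[
h_{2n-b}(0)=\langle\cZ_n(x,y)\rangle_{\lambda^{2n}u}.
\]
In the sense of distributions,
$\nabla_-(\1_-h_k)=\1_-\nabla_-h_k+\lambda^{-1}h_k(0)\delta_0$.
Applying this $n$ times, we find
\begin{equation}
\nabla_-^n(\1_-h_n)=\nabla_-^a\delta_0-\1_-U^2h_{2n}.
\label{eq:dist}
\end{equation}
Let $\eta_{n,x}=H_n\nabla_-^a\delta_0$, which is in $L^2$ because $a<n$.
Let $\zeta_n$ be the image of (\ref{eq:dist}) under $H_n$.
Since $H_n^2=(\nabla_+\nabla_-)^{-n}$, we have
$H_n\zeta_n=\nabla_+^{-n}(\1_-h_n)$.

The operator $\nabla_+^{-1}$ is convolution with
$\lambda e^{-\lambda z}\1_{(z>0)}$.
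So, for $0\le j<n$, the function $\nabla_+^jH_n\zeta_n$ is continuous
and equals $h_{2n-j}$ on $z\le0$.
The case $j=0$ gives $V_n\zeta_n=\1_-Uh_{2n}$, and hence
$\zeta_n=\eta_{n,x}-V_n^*V_n\zeta_n$.
The case $j=b$ gives $h_{2n-b}(0)=(\eta_{n,y},\zeta_n)$. Thus
\begin{equation}
\langle\cZ_n(x,y)\rangle_{\lambda^{2n}u}=(\eta_{n,y},\zeta_n),
\qquad \zeta_n=(1+V_n^*V_n)^{-1}\eta_{n,x}.
\label{eq:finite}
\end{equation}

Now let $n\to\infty$. We have
\[
\widehat\eta_{n,x}(\theta)
=(1+\theta^2/\lambda^2)^{-n/2}(1-i\theta/\lambda)^a
\to e^{-t\theta^2/4-i\theta x},
\]
and the modulus is at most $(1+c\theta^2)^{-1}$.
So $\eta_{n,x}\to\eta_x$ in $L^2$.
By (\ref{eq:finite}),
$\|\zeta_n\|^2+\|V_n\zeta_n\|^2\le\|\eta_{n,x}\|^2$.
Take any subsequence along which $\zeta_n$ and $V_n\zeta_n$ converge
weakly, and call the first limit $\zeta$.
Testing against compactly supported functions shows that $\zeta$ is in
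the domain of $V_-$ and that the second limit is $V_-\zeta$.

Let $\phi$ be in the domain of $V_-$.
Because $e^{-t\theta^2/4}\le(1+\theta^2/\lambda^2)^{-n/2}$, the
functions $\phi_n=H_n^{-1}H\phi$ converge to $\phi$ in $L^2$.
They also satisfy $V_n\phi_n=V_-\phi$.
Passing to the limit in
$(\phi_n,\zeta_n)+(V_n\phi_n,V_n\zeta_n)=(\phi_n,\eta_{n,x})$, we get
\[
(\phi,\zeta)+(V_-\phi,V_-\zeta)=(\phi,\eta_x).
\]
Thus $\zeta=(1+V_-^*V_-)^{-1}\eta_x$ for every such subsequence.
The lemma follows from (\ref{eq:wickKPZ}) and (\ref{eq:finite}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Fermi Factor}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\cU$ be the unitary Fourier multiplier $e^{it\theta^3/6}$, that is,
convolution with $\sigma^{-1}\Ai(z/\sigma)$. We claim that
\begin{equation}
VV^*=\cU\,e^{-\sigma s-z}\,\cU^* .
\label{eq:stark}
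\end{equation}
The translates of $p_{2t}$ span a core for multiplication by $e^{-z}$,
because their products with $1+e^{-z}$ span a dense subspace.
Let $\phi$ be such a translate.
Then $e^{it\theta^3/6}\widehat\phi(\theta)$ is entire and has Gaussian
decay in the strip $-1\le\Im\theta\le0$.
Multiplication by $e^{-z/2}$ shifts $\theta$ to $\theta-i/2$.
Hence $\cU\phi$ lies in the domain of $VV^*$, and the Fourier transform
of $VV^*\cU\phi=UH^2U\cU\phi$ is
\[
u\,e^{-t(\theta-i/2)^2/2+it(\theta-i)^3/6}\,\widehat\phi(\theta-i)
=ue^{-t/24}\,e^{it\theta^3/6}\,\widehat\phi(\theta-i).
\]
As $ue^{-t/24}=e^{-\sigma s}$, the two self-adjoint operators in
(\ref{eq:stark}) agree on a core of the second one.
They are therefore equal.

It follows that
$VV^*(1+VV^*)^{-1}=\cU(1+e^{\sigma s+z})^{-1}\cU^*$ has the kernel
(\ref{eq:KKPZ}). Its compression to $L^2(\R_+)$ is
\[
K^{\rm KPZ}=V_+(1+V^*V)^{-1}V_+^* .
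\]
Put $\widetilde R=V_+(1+V_-^*V_-)^{-1}V_+^*$.
Since $V^*V=V_-^*V_-+V_+^*V_+$, the resolvent identity gives
\[
\widetilde R-K^{\rm KPZ}=\widetilde RK^{\rm KPZ}=K^{\rm KPZ}\widetilde R .
\]
So $1-K^{\rm KPZ}$ is invertible and $\widetilde R=R$.
Now $(V_+\phi)(x)=\sqrt u\,e^{-x/2}(\eta_x,\phi)$, and
Lemma \ref{lem:T} identifies the continuous kernel of $\widetilde R$:
\[
R(x,y)=\langle L(x,y)\rangle,\qquad x,y\ge0 .
\]
In particular, recalling that $u=e^{t/24-\sigma s}$,
\[
\frac{d}{ds}\log\E[\Theta]=\sigma\langle L(0,0)\rangle=\sigma R(0,0)
=R_{\sigma,s}(s,s)=\frac{d}{ds}\log F_\sigma(s).
\]
Both $\E[\Theta]$ and $F_\sigma(s)=\Det(1-K^{\rm KPZ})$ tend to $1$ as
$s\to\infty$, so they coincide.
Together with (\ref{eq:wickKPZ}), this proves (\ref{eq:main}). \qed

\vskip 0.3cm
\noindent{\bf Remark 2} \,
The operator $VV^*$ has the kernel $\E[L(x,y)]$ on the whole line.
It is the Gibbs weight of one particle in a linear potential, and
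$K^{\rm KPZ}$ is the corresponding Fermi--Dirac kernel.
In this language, Theorem \ref{thm:KPZ} says that tracing out the
fermions on the negative half-line has the same effect as inserting
$\Theta$ in the average over the noise.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:vicious}}
\label{sec:vicious}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Define vectors and operators in $L^2(\R,dr)$ by
\[
\sa_s(r)=\frac{\Ai(s+r)}{\sqrt{1+e^{-\sigma r}}},\qquad
\sa_s^{(j)}=\frac{\partial_s^j\sa_s}{j!},\qquad
Q_s=\int_s^\infty\sa_{s'}\otimes\sa_{s'}\,ds' .
\]
Then $\cA_\sigma(s,s')=(\sa_s,\sa_{s'})$, $F_\sigma(s)=\Det(1-Q_s)$ and
$R_{\sigma,s}(x,y)=(\sa_x,(1-Q_s)^{-1}\sa_y)$.
The Airy transform is unitary, so $0\le Q_s\le1$.
Uniformly in $\sigma$,
\begin{equation}
\frac{\tr Q_s}{|s|}\ge\frac1{2|s|}\int_s^\infty ds'
\int_{s'}^\infty\Ai(r)^2\,dr\to\infty\qquad(s\to-\infty).
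\label{eq:trace}
\end{equation}

Since $\E[\Theta]=F_\sigma(s)\le e^{-\tr Q_s}$, the Laplace transform of
$\cZ(0,0)$ decays faster than any power of $u$.
So $\cZ(0,0)$ has all negative moments.
By the translation and shear invariance of white noise, the law of
$\cZ(x,y)/p_t(x-y)$ does not depend on $(x,y)$.
By (B) and H\"older's inequality, the variables
\[
\frac{\cN(\x,\y)}{\Delta(\x)\Delta(\y)}
=\frac{\cM_k(\x,\y)}{\prod_\alpha\cZ(x_\alpha,y_\alpha)}
\]
are bounded in $L^{3/2}$ near the origin, and they converge almost
surely. Hence the limit in (\ref{eq:Sk}) exists and equals
$\E[\cM_k(0,0)\cZ(0,0)^{-k}]$.

In Theorem \ref{thm:KPZ} we have
$R(x,y)=\sigma^{-1}R_{\sigma,s}(s+x/\sigma,s+y/\sigma)$.
Divide (\ref{eq:main}) by $\Delta(\x)\Delta(\y)$ and let $\x,\y\to0$
through nonnegative values. By (B),
\[
u^k\,\E\big[\cM_k(0,0)e^{-u\cZ(0,0)}\big]=\sigma^{-k^2}J_{k,\sigma}(s).
\]
Integrating against $du/u=\sigma|ds|$ gives (\ref{eq:Sk}).

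It remains to let $\sigma\to\infty$.
Let $\Pi$ be the orthogonal projection onto the complement of
$\sa_s^{(0)},\dots,\sa_s^{(k-1)}$.
Jacobi's identity for complementary minors gives
\begin{equation}
J_{k,\sigma}(s)=\det_{0\le j,l<k}\big[(\sa_s^{(j)},\sa_s^{(l)})\big]
\,\Det(1-\Pi Q_s\Pi).
\label{eq:jacobi}
\end{equation}
Since $Q_s\le1$, we have $\tr\Pi Q_s\Pi\ge\tr Q_s-k$.
Hadamard's inequality then gives
\[
0\le J_{k,\sigma}(s)\le e^{k-\tr Q_s}\prod_{j<k}\|\sa_s^{(j)}\|^2 .
\]
For $\sigma\ge1$ we have $(1+e^{-\sigma r})^{-1}\le\min(1,e^r)$.
Hence $\|\sa_s^{(j)}\|^2$ is $O(e^{-s})$ for $s\ge0$ and grows at most
polynomially as $s\to-\infty$, uniformly in $\sigma\ge1$.
With (\ref{eq:trace}), this shows that
$J_{k,\sigma}(s)\le Ce^{-|s|}$ for all $1\le\sigma\le\infty$.

For fixed $s$, as $\sigma\to\infty$, the vectors $\sa_s^{(j)}$ converge
in $L^2$ and $Q_s$ converges in trace norm.
The limit of $1-Q_s$ is invertible, because the Tracy--Widom
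distribution function $F_\infty(s)$ is positive.
So $J_{k,\sigma}(s)\to J_{k,\infty}(s)$, and dominated convergence
gives the asserted asymptotics with $C_k<\infty$.

Finally, the derivatives of $\Ai$ are linearly independent on any
half-line, since $\Ai$ decays faster than any exponential and so solves
no linear differential equation with constant coefficients.
Both factors in (\ref{eq:jacobi}) are therefore positive for
$\sigma=\infty$, and $C_k>0$. \qed

\vskip 0.3cm
\noindent{\bf Remark 3} \,
The case $k=2$ provides an independent check.
In our units the result of \cite{DL15} reads $\cS_2(t)=1/t$, which
requires $C_2=1/2$.
By its definition, $C_2$ is the coefficient of $r^2$ in the density of
the gap $r$ between the two largest points of the Airy point process.
Perret and Schehr \cite{PS14} found this coefficient to be $1/2$ by a
Painlev\'e analysis.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
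\end{document}
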